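\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\allowdisplaybreaks

\begin{document}

\title{A Storage-Computation-Communication Tradeoff for Distributed Computing with Unequal Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies MapReduce systems in which every node has its own storage space, its own budget of intermediate values (IVAs) to compute, and its own share of the output functions. The optimal communication load is known when the shares are equal and only the total storage and total computation are constrained. We treat individual constraints, assuming independent IVAs, many files, and that no node can store all the files. For any number of nodes and all feasible budgets, the optimal load is shown to lie between $\Lambda/19$ and $7\Lambda$, where $\Lambda$ is the value of a linear program of quadratic size. We also prove an explicit lower bound, in which the coding gains of the nodes are found by water-filling. Under either of two explicit storage conditions, a new scheme is within a factor $9/8$ of this bound, and meets it exactly when the gains are integers. For identical nodes, the tradeoff of Yan, Yang and Wigger is recovered.
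\end{abstract}

\section{Introduction}

Large data sets are commonly processed on clusters whose machines differ in memory and in speed. In platforms such as MapReduce \cite{MapReduce}, $K$ nodes evaluate $Q$ output functions of the form
\begin{equation}\label{eq:decomp}
\phi_i(w_1,\ldots,w_N)=h_i\big(f_{i,1}(w_1),\ldots,f_{i,N}(w_N)\big)
\end{equation}
on $N$ files. In the \emph{map phase}, each node stores some files and computes intermediate values (IVAs) $f_{i,n}(w_n)$ from them. In the \emph{shuffle phase}, the nodes broadcast signals until each of them knows the IVAs of its own output functions. In the \emph{reduce phase}, they apply the functions $h_i$.

Li \emph{et al.} \cite{Li} found the smallest communication load for a given total storage space. Ezzeldin \emph{et al.} \cite{Ezzeldin} observed that a node need not compute all IVAs of its files, and gave a scheme for a limited total number of computations. Yan, Yang and Wigger \cite{D3C} proposed the \emph{distributed computing and coded communication} (D3C) scheme. With total storage $r$ and total computation $c$, its load at the corner points is
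\begin{equation}\label{eq:d3c}
L(r,c)=\frac{(1-r/K)^2}{c-r/K}.
\end{equation}
The same authors later proved a matching converse \cite{YanConverse} and reduced the required number of files \cite{YanJournal}. These results constrain only totals, and D3C asks the same work of every node. It is therefore limited by the weakest node of the cluster.

Unequal nodes have been studied in the model where a node may compute all IVAs of its files. Kiamari \emph{et al.} \cite{Kiamari} solved the case $K=3$. Woolsey \emph{et al.} \cite{Woolsey} obtained a constant gap for systems made of homogeneous groups, under the assignments that they design. Xu and Tao \cite{XuTao} allowed arbitrary storage sizes and, by choosing the function assignment, came within a constant of the homogeneous optimum. Wang and Wu \cite{WangWu} considered prescribed placements. For the closely related problem of device-to-device caching, Ibrahim \emph{et al.} \cite{Ibrahim} gave bounds by linear programs of exponential size. They showed these to be tight for three users, for nearly equal caches, and for small or large total memory. None of these works has a computation budget separate from the storage budget.

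In this work, the storage, the computation and the function share are prescribed separately for each node. With independent IVAs, many files, and no node able to store all files, we obtain two results.
\begin{itemize}
\item Theorem~\ref{thm:exact} gives a water-filling lower bound for all budgets. Under either of two storage conditions, it is achievable within a factor $9/8$, and exactly when the gains are integers. The tradeoff of \cite{D3C,YanConverse} follows from the case of identical nodes.
\item Theorem~\ref{thm:all} determines the optimal load up to an absolute constant, with no further condition on $K$, the budgets or the shares.
\end{itemize}
We also show that storage and computation interact in a way that does not occur for identical nodes (Example~\ref{ex:gap}).

\textbf{Notations:} We write $[n]=\{1,\ldots,n\}$ and $z^+=\max\{z,0\}$. Sets are in calligraphic font, and $\oplus$ is the bitwise XOR. For a nonnegative vector $x$, we put $\|x\|=\sum_k x_k$ and $x(\cS)=\sum_{k\in\cS}x_k$.

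\section{System Model}

There are $K\ge2$ nodes, $N$ files, and $Q$ output functions as in \eqref{eq:decomp}. Each IVA $v_{i,n}=f_{i,n}(w_n)$ has $T$ bits. As in the converses of \cite{Li,YanConverse}, the $NQ$ IVAs are independent and uniformly distributed. The output functions are partitioned among the nodes. Node $k$ is assigned $q_kQ\ge1$ of them, and it \emph{wants} the set $\cV_k$ of their IVAs.

\subsubsection{Map Phase} Node $k$ stores a set $\cM_k$ of files and computes a set $\cC_k$ of IVAs of these files.

\subsubsection{Shuffle Phase} Node $k$ broadcasts a signal $X_k$ of $l_k$ bits, which is an arbitrary function of $\cC_k$. All nodes receive it without error.

\subsubsection{Reduce Phase} Node $k$ recovers $\cV_k$ from $\cC_k$ and $X=(X_1,\ldots,X_K)$, and evaluates its output functions.

\begin{definition}\label{def:load}
Fix $K$, $Q$, the shares $q_k$, storage spaces $r_k$ and computation loads $c_k$. A communication load $L$ is achievable if, for every $\epsilon>0$ and all large $N$, some map-shuffle-reduce procedure satisfies
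\[
\frac{|\cM_k|}{N}\le r_k+\epsilon,\qquad \frac{|\cC_k|}{NQ}\le c_k+\epsilon\quad(k\in[K]),\qquad \frac{\sum_k l_k}{NQT}\le L+\epsilon .
\]
The infimum of the achievable loads is denoted by $L^*$.
\end{definition}

Put $r=\sum_k r_k$ and $c=\sum_k c_k$. Throughout the paper we assume
\begin{equation}\label{eq:standing}
0\le c_k\le r_k<1\quad(k\in[K]),\qquad c\ge1 .
\end{equation}
A budget $c_k$ above $r_k$ cannot be used, and $c\ge1$ is necessary because every IVA must be computed somewhere. The only restriction in \eqref{eq:standing} is thus $r_k<1$.

Node $k$ can compute at most a fraction $\rho_k\triangleq\min\{r_k,c_k/q_k\}$ of $\cV_k$ by itself. We define its \emph{demand}, its \emph{spare computation}, and their ratio by
\[
d_k\triangleq q_k(1-\rho_k)>0,\qquad e_k\triangleq c_k-q_k\rho_k\ge0,\qquad a_k\triangleq e_k/d_k .
\]
Let $D=\sum_k d_k$ and $E=\sum_k e_k$. Then $E-D=c-1\ge0$. Moreover $c_k\le\rho_k$, and $\rho_k=r_k$ whenever $e_k>0$.

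\begin{remark}\label{rem:known}
Let $\psi$ be the piecewise linear function on $[1,\infty)$ that interpolates the points $(t,1/t)$, $t=1,2,\ldots$. Consider identical nodes, $(q_k,r_k,c_k)=(1,r,c)/K$. By symmetrization over the nodes, this is the problem of \cite{D3C}. Here $D=1-r/K$, and all $a_k$ equal $g\triangleq(c-r/K)/(1-r/K)$. The result of \cite{D3C,YanConverse} can be written as
\begin{equation}\label{eq:known}
L^*=\max\{D\psi(g),\ \psi(r)-1/K\}.
\end{equation}
The first term is \eqref{eq:d3c} when $g$ is an integer. The second is the optimal load without a computation constraint \cite{Li}.
\end{remark}

\section{Main Results}

An XOR of $t$ IVAs for $t$ receivers costs the sender $t$ computations and each receiver $t-1$. Node $k$ can therefore afford a coding gain of $1+a_k$ if it never sends. We leave the sending to the strongest nodes and define the \emph{gains} by water-filling:
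\begin{equation}\label{eq:wf}
g_k\triangleq\min\{\gamma,\,1+a_k\},\qquad\text{where $\gamma\ge1$ solves}\quad \sum_k d_kg_k=E .
\end{equation}
As $\gamma$ grows from $1$, the sum increases continuously and strictly from $D\le E$ until it reaches $D+E$. Hence $\gamma$ exists and is unique. The budget left for sending is $b_k\triangleq e_k-(g_k-1)d_k$. By \eqref{eq:wf},
\begin{equation}\label{eq:b}
b_k\ge0,\qquad \sum_k b_k=D,\qquad b_k=0\ \text{ if }g_k<\gamma .
\end{equation}
In particular, $\max_k g_k=\gamma$. For integers $t\ge1$, put
\[
d_{k,t}\triangleq d_k\,(1-|g_k-t|)^+,\qquad D_t\triangleq\sum_k d_{k,t}-\max_k d_{k,t}.
\]
This splits $d_k$ between the integers next to $g_k$, so that
\begin{equation}\label{eq:split}
\sum_t d_{k,t}=d_k,\qquad \sum_t t\,d_{k,t}=g_kd_k,\qquad \sum_t d_{k,t}/t=d_k\psi(g_k).
\end{equation}

We use two alternative storage conditions. The first concerns classes of identical nodes, and the second needs no symmetry.
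\begin{enumerate}
\item[(S1)] Nodes with equal gains have equal $(q_k,r_k,c_k)$. For each gain $g$ that occurs, $\sum_{k:g_k=g}\rho_k$ is at least $\lceil g\rceil-1$ if $g<\gamma$, and at least $\lceil\gamma\rceil$ if $g=\gamma$.
\item[(S2)] For every $k$, the denominators below are positive and
\[
\rho_k\ \ge\ \frac{b_k}{D-d_k}+\sum_{t\ge2:\ d_{k,t}>0}\frac{t\,d_{k,t}}{D_t}.
\]
\end{enumerate}
For instance, let $q_k$ and $\rho_k=\rho$ be the same for all nodes, let the gains be integers, and let $K_g$ nodes have gain $g$. Then (S2) holds if $\rho(K_{g_k}-1)\ge g_k+a_k$ for all $k$.

\begin{theorem}\label{thm:exact}
Every system satisfying \eqref{eq:standing} has
\begin{equation}\label{eq:lower}
L^*\ \ge\ \sum_{k=1}^K\frac{d_k}{g_k}.
\end{equation}
If (S1) or (S2) holds, then
\begin{equation}\label{eq:upper}
L^*\ \le\ \sum_{k=1}^K d_k\psi(g_k)\ \le\ \frac98\sum_{k=1}^K\frac{d_k}{g_k}.
\end{equation}
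If in addition all gains are integers, or all gains lie in one interval $[t,t+1]$ with $t$ a positive integer, then $L^*=\sum_k d_k\psi(g_k)$.
\end{theorem}

The factor $9/8$ comes from the identity $g\psi(g)=1+\frac{\zeta(1-\zeta)}{t(t+1)}$ for $g=t+\zeta$, $\zeta\in[0,1]$. It improves to $1+\frac1{4t(t+1)}$ when all gains are at least the integer $t$.

For identical nodes, all gains equal the number $g$ of Remark~\ref{rem:known}, and (S1) reads $g\le\lfloor r\rfloor$. Theorem~\ref{thm:exact} then gives the corner points \eqref{eq:d3c}, the segments between them, and their optimality. The rest of the curve of \cite[Theorem 1]{D3C} follows by splitting the files between such schemes.

\begin{example}
Let $K=12$, $q_k=1/12$ and $r_k=1/2$. Four nodes have $c_k=1/12$, and eight have $c_k=11/48$. Then $d_k=1/24$, the gains are $2$ and $\gamma=4$, and (S1) holds. Hence $L^*=1/6$. Within the budget of the weak nodes, D3C must run at $c=1$ and has load $1/2$. The converse of \cite{YanConverse} for the totals $(r,c)=(6,13/6)$ gives $11/72$, which is thus not achievable here.
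\end{example}

We next drop the storage conditions. Call a vector $x\ge0$ \emph{admissible} if
\[
x_k\le r_k\ \text{ for all }k,\qquad \|x\|\le a_k\ \text{ whenever }x_k>0 .
\]
One may think of $x_k$ as the fraction of a group of signals that serves Node $k$. With $d=(d_1,\ldots,d_K)$, define
\begin{equation}\label{eq:LP}
\Lambda\triangleq\min\Big\{\sum_i\lambda_i+\|u\|\ :\ \sum_i\lambda_ix^{(i)}+u=d,\ \ \lambda_i\ge0,\ u\ge0,\ x^{(i)}\text{ admissible}\Big\}.
\end{equation}
The admissible set is the union over $j\in[K]$ of the polytopes given by $0\le x_k\le r_k$, $\|x\|\le a_j$, and $x_k=0$ if $a_k<a_j$. By convexity, one vector from each polytope suffices. So \eqref{eq:LP} is a linear program of size $O(K^2)$ in the variables $\lambda_j$, $\lambda_jx^{(j)}_k$ and $u_k$. For identical nodes, $\Lambda=D/\min\{g,r\}$.

\begin{theorem}\label{thm:all}
Every system satisfying \eqref{eq:standing} has
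\[
\Lambda/19\ \le\ L^*\ \le\ 7\Lambda .
\]
If $D>2\Lambda$, then also $L^*\le\frac{D-\Lambda}{D-2\Lambda}\,\Lambda$.
\end{theorem}

The choice $c_k=r_k$ covers the model without computation constraints, for arbitrary shares. Together, the two theorems show that \eqref{eq:d3c} holds node by node when the gains are large and storage is not the bottleneck.

\begin{corollary}
Consider a sequence of systems satisfying \eqref{eq:standing} with $\min_k a_k\to\infty$. Put
\[
A\triangleq\sum_{k=1}^K\frac{q_k^2(1-r_k)^2}{c_k-q_kr_k},\qquad \tau\triangleq\max_k\frac{d_k}{r_k}.
\]
If $\tau(1+\ln r)=o(A)$, then $L^*=(1+o(1))A$.
\end{corollary}

\begin{proof}
We may assume that all $a_k\ge1$. Then $\rho_k=r_k$ and $A=\sum_k d_k/a_k$. Since $g_k\le1+a_k$, \eqref{eq:lower} gives $L^*\ge(1-o(1))A$.

For the upper bound we group the nodes, much as in bin packing \cite{BinPacking}. Let $a'_k=\min\{a_k,r\}\in[1,r]$. Lay half-open intervals of lengths $d_k$ along $[0,D)$ in nondecreasing order of $a'_k$. Cut $[0,D)$ from left to right into $m$ pieces. Piece $i$ has length $\tau\eta_i$, where $\eta_i$ is the value of $a'$ at its left end; the last piece may be shorter. Let $\tau x^{(i)}_k$ be the length of Node $k$'s interval inside piece $i$. Then $x^{(i)}_k\le d_k/\tau\le r_k$, and $\|x^{(i)}\|\le\eta_i\le a_k$ whenever $x_k^{(i)}>0$. So each $x^{(i)}$ is admissible, and $\Lambda\le m\tau$.

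Every node meeting piece $i<m$ has $a'_k\le\eta_{i+1}$. Using $D\le\tau r$ and $z\ge1+\ln z$, we get
\[
A+\tau\ \ge\ \sum_k\frac{d_k}{a'_k}\ \ge\ \tau\sum_{i<m}\frac{\eta_i}{\eta_{i+1}}\ \ge\ \tau(m-1-\ln r).
\]
Hence $\Lambda\le A+\tau(2+\ln r)=(1+o(1))A$. As $A\le D/\min_ka_k=o(D)$, the last claim of Theorem~\ref{thm:all} completes the proof.
\end{proof}

By \eqref{eq:known}, the optimal load for identical nodes is the larger of a computation term and a storage term. For unequal nodes, the corresponding maximum can be too small by an unbounded factor.

\begin{example}\label{ex:gap}
Let $P\ge2$ be even. Take $P$ classes of nodes, where class $i$ has $P^{2i}$ nodes, so that $P^{2P}<K\le2P^{2P}$. Let $q_k=1/K$, $r_k=1/2$ and $c_k=(1+a_k)/(2K)$, with $a_k=P^{2i+1}$ in class $i<P$ and $a_k=P^{2P}$ in class $P$. Then \eqref{eq:standing} holds and $d_k=1/(2K)$.

Without computation constraints, the optimal load is $1/K$ \cite{Li}. Also $\gamma\ge E/D\ge P^{2P}/2$. So $g_k\ge a_k$ in the classes $i<P$, and $g_k\ge P^{2P}/2$ in class $P$. The bound \eqref{eq:lower} is therefore at most $3/(2K)$.

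Now put $y_k=P^{-2i}$ in class $i$. If $x$ is admissible and $i$ is the lowest class in its support, then class $i$ contributes at most $1/2$ to $y\cdot x$, and the higher classes at most $1/P$. Thus $y\cdot x\le1$. Since also $y_k\le1$, \eqref{eq:LP} gives $\Lambda\ge y\cdot d=P/(2K)$. By Theorem~\ref{thm:all}, $L^*\ge P/(38K)$. So $L^*$ exceeds both terms by a factor $\Omega(\log K/\log\log K)$.
\end{example}

The upper bounds of both theorems are proved in Section~\ref{sec:scheme}, and the lower bounds in Section~\ref{sec:converse}.

\section{Distributed Computing and Coded Communication with Unequal Nodes}\label{sec:scheme}

We first describe a basic scheme with free parameters. Its placement has the two-step form of Xu and Tao \cite{XuTao}: each batch of files belongs to one sender and is partly copied to the other nodes. As in \cite{Ezzeldin,D3C,Ibrahim}, a signal may use only some of the nodes that store a file. The new part is the choice of senders and receiver sets, which must respect every node's computation budget.

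Let $\sigma$ be a probability vector on $[K]$ with $\sigma_k\le\rho_k$, and put
\begin{equation}\label{eq:mu}
\mu_k\triangleq\frac{\rho_k-\sigma_k}{1-\sigma_k}\le\rho_k,\qquad \tilde d_k\triangleq q_k(1-\mu_k)=\frac{d_k}{1-\sigma_k}.
\end{equation}

\begin{definition}
Let $\cS$ be a random set of nodes with $\Pr(k\in\cS)<1$ for all $k$. Let $\nu$ give a weight $\nu(\cR)\ge0$ to each set $\cR$ of nodes, and write $\nu[k]=\sum_{\cR\ni k}\nu(\cR)$. We say that $\cS$ \emph{covers} $\nu$ if, for every $k$ with $\nu[k]>0$, the following two random sets can be coupled so that $\cR\setminus\{k\}\subseteq\cS$ always holds: the set $\cS$ conditioned on $k\notin\cS$, and a set $\cR\ni k$ drawn with probability $\nu(\cR)/\nu[k]$.
\end{definition}

Three facts follow from the definition. Weights on singletons are always covered. If $\cS$ covers several weightings, it covers their nonnegative combinations, by mixing the couplings. If $\cS$ covers $\nu$, so does its union with an independent random set whose inclusion probabilities are below $1$, because conditioning the union to avoid $k$ conditions each part separately.

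For each $s$ with $\sigma_s>0$, the scheme needs a random subset $\cS_s$ of $[K]\setminus\{s\}$ and a weighting $\nu_s$ of subsets of $[K]\setminus\{s\}$ such that
\begin{equation}\label{eq:design}
\cS_s\text{ covers }\nu_s,\qquad \Pr(k\in\cS_s)\le\mu_k,\qquad \nu_s[k]=\tilde d_k\quad(k\ne s).
\end{equation}
By adding nodes to $\cS_s$ independently, we may assume that $\Pr(k\in\cS_s)=\mu_k$. The random sets only specify proportions; the scheme itself is deterministic.

1) \emph{Map Phase:} Split the files into batches of sizes $\sigma_sN$. For each set $\cS$, a fraction $\Pr(\cS_s=\cS)$ of batch $s$ is stored exactly at the nodes $\cS\cup\{s\}$. Every node computes the IVAs that it wants from all of its files.

Node $k\ne s$ then misses $\sigma_s\tilde d_kNQ$ IVAs of batch $s$. Their storage sets, without $s$, are distributed as $\cS_s$ given $k\notin\cS_s$. Label these IVAs with sets $\cR\ni k$ in the proportions given by the coupling. The block $U_{k,s,\cR}$ of IVAs with label $\cR$ has size $\sigma_s\nu_s(\cR)NQ$, which is the same for all $k\in\cR$. Node $s$ and the nodes of $\cR\setminus\{k\}$ store the files of this block, and they compute it.

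2) \emph{Shuffle Phase:} For each nonempty $\cR$, Node $s$ broadcasts $\bigoplus_{k\in\cR}U_{k,s,\cR}$.

3) \emph{Reduce Phase:} Each $k\in\cR$ has computed all other terms of this XOR, and so recovers $U_{k,s,\cR}$. In this way it obtains all of $\cV_k$.

4) \emph{Analysis:} The number of storage sets and labels does not depend on $N$. Rounding therefore leaves $O(1)$ files and IVAs, which a sender handles without coding at a cost of $O(1/N)$ in each load. The storage space of Node $k$ is $\sigma_k+(1-\sigma_k)\mu_k=\rho_k\le r_k$. Its computation load is $q_k\rho_k+c_k^{\rm tx}+c_k^{\rm rx}$, where
\begin{equation}\label{eq:cost}
c_k^{\rm tx}=\sigma_k\sum_{j\ne k}\tilde d_j,\qquad
c_k^{\rm rx}=\sum_{s\ne k}\sigma_s\sum_{\cR\ni k}\nu_s(\cR)(|\cR|-1).
\end{equation}
So the budgets are met if $c_k^{\rm tx}+c_k^{\rm rx}\le e_k$ for all $k$. The communication load is at most
\begin{equation}\label{eq:load}
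\sum_s\sigma_s\sum_{\cR}\nu_s(\cR).
\end{equation}

It remains to choose the parameters. Designs E1 and E2 prove \eqref{eq:upper}. Design E3 and the uncoded variant E4 prove the upper bounds of Theorem~\ref{thm:all}.

For \eqref{eq:upper}, it suffices to satisfy \eqref{eq:design} together with
\begin{equation}\label{eq:target}
c_k^{\rm tx}=b_k\quad(k\in[K]),\qquad \sum_{\cR\ni k,\ |\cR|=t}\nu_s(\cR)=\tilde d_{k,t}\triangleq\frac{d_{k,t}}{1-\sigma_k}\quad(k\ne s,\ t\ge1).
\end{equation}
Indeed, \eqref{eq:split} then gives $\nu_s[k]=\tilde d_k$ and $c_k^{\rm rx}=(g_k-1)d_k=e_k-b_k$. The load \eqref{eq:load} equals $\sum_s\sigma_s\sum_{k\ne s}\sum_t\tilde d_{k,t}/t=\sum_kd_k\psi(g_k)$.

\subsection*{E1. Condition (S1)}

Call the nodes of one gain a class. Let $\sigma$ be uniform on the $K_\gamma$ nodes of gain $\gamma$. By (S1), $\sigma_k\le\rho_k<1$, so $K_\gamma\ge2$. The costs $c_k^{\rm tx}$ are equal on this class, vanish elsewhere, and sum to $\sum_j(1-\sigma_j)\tilde d_j=D$. By \eqref{eq:b}, they equal $b_k$.

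Fix a sender $s$ and a class of gain $g$. Let it have $K'\ge1$ members other than $s$, with common values $\rho$ and $\mu$. If $g<\gamma$, then $K'\mu=K'\rho$. If $g=\gamma$, then $K'\mu=K_\gamma\rho-1$. In both cases (S1) gives $K'\mu\ge\lceil g\rceil-1$. Since $\mu<1$, also $K'\ge\lceil g\rceil$.

For $t\in\{\lfloor g\rfloor,\lceil g\rceil\}$, give equal weights to the $t$-subsets of these $K'$ nodes, scaled to meet \eqref{eq:target}. A uniformly random $(\lceil g\rceil-1)$-subset of the same nodes covers these weights: given that it avoids $k$, a uniform $(t-1)$-subset of it is uniform among those that avoid $k$. Its inclusion probabilities are $(\lceil g\rceil-1)/K'\le\mu$. Let $\nu_s$ be the sum of the weightings over the classes, and $\cS_s$ the union of independent such subsets. Then \eqref{eq:design} and \eqref{eq:target} hold.

\subsection*{E2. Condition (S2)}

Uniform subsets are now replaced by maximum-entropy (conditional Poisson) samples \cite{Chen}.

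\begin{lemma}\label{lem:sample}
Let $x\in[0,1)^K$, and let $\|x\|=t\ge2$ be an integer. There are a random $t$-set $\cR$ with $\Pr(k\in\cR)=x_k$, and a random set $\cA$ that covers the law of $\cR$ and has $\Pr(k\in\cA)\le x_k$, for all $k$.
\end{lemma}

\begin{proof}
Work on the support of $x$, which has more than $t$ elements. The vertices of the polytope $\{x':0\le x'_k\le1,\ \|x'\|=t\}$ are the indicators of the $t$-sets, and $x$ lies in its relative interior. So some law of full support on the $t$-sets has marginals $x$. The law of largest entropy with these marginals then has full support too. By Lagrange multipliers, it has the form $\Pr(\cR)\propto\prod_{j\in\cR}z_j$ with all $z_j>0$.

Let $\cA$ be a random $(t-1)$-set with $\Pr(\cA)\propto\prod_{j\in\cA}z_j$. Then $\cR\setminus\{k\}$ given $k\in\cR$ has the same law as $\cA$ given $k\notin\cA$, which proves covering. Let $Z_m$ be the $m$-th elementary symmetric polynomial in $(z_j)_{j\ne k}$. The odds of $k\in\cA$ are $z_kZ_{t-2}/Z_{t-1}$, and the odds of $k\in\cR$ are $z_kZ_{t-1}/Z_t$. Newton's inequality $Z_{t-2}Z_t\le Z_{t-1}^2$ finishes the proof.
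\end{proof}

By (S2), the box $\prod_k[0,b_k/(D-d_k)]$ lies in $\prod_k[0,\rho_k]$. The continuous map
\[
\sigma\ \mapsto\ \Big(b_k\Big/\sum_{j\ne k}\frac{d_j}{1-\sigma_j}\Big)_{k\in[K]}
\]
sends this box into itself. By Brouwer's theorem it has a fixed point $\sigma$, for which $c_k^{\rm tx}=b_k$. Summing over $k$ gives $\sum_j\tilde d_j(\|\sigma\|-\sigma_j)=D=\sum_j\tilde d_j(1-\sigma_j)$. Hence $\|\sigma\|=1$.

Fix a sender $s$. Give each singleton $\{k\}$, $k\neq s$, the weight $\tilde d_{k,1}$. For each $t\ge2$ such that some $d_{k,t}$ is positive, put
\[
\kappa_t=\frac1t\sum_{j\ne s}\tilde d_{j,t}\ge\frac{D_t}{t}>0,\qquad x^{(t)}_k=\frac{\tilde d_{k,t}}{\kappa_t}\quad(k\ne s),\qquad x^{(t)}_s=0 .
\]
Then $\|x^{(t)}\|=t$. By (S2) and $\sigma_k\le b_k/(D-d_k)$,
\[
\sum_{t}x^{(t)}_k\le\frac1{1-\sigma_k}\sum_{t}\frac{t\,d_{k,t}}{D_t}\le\frac{\rho_k-\sigma_k}{1-\sigma_k}=\mu_k<1,
\]
where the sums run over these values of $t$. Apply Lemma~\ref{lem:sample} to each $x^{(t)}$, obtaining $\cR_t$ and $\cA_t$. On the $t$-sets, let $\nu_s$ be $\kappa_t$ times the law of $\cR_t$. Let $\cS_s$ be the union of the sets $\cA_t$, drawn independently. Then \eqref{eq:design} and \eqref{eq:target} hold. This proves \eqref{eq:upper}.

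\subsection*{E3. Arbitrary budgets with $G\triangleq D/\Lambda>2$}

Take an optimal solution of \eqref{eq:LP}, and define
\[
W=\sum_i\lambda_i\|x^{(i)}\|^2,\qquad \sigma_k=\frac1W\sum_i\lambda_ix^{(i)}_k\|x^{(i)}\| .
\]
We have $\sum_i\lambda_i\|x^{(i)}\|=D-\|u\|>0$ and $\sum_i\lambda_i=\Lambda-\|u\|$. The Cauchy--Schwarz inequality and $D>2\Lambda$ give
\[
W\ge\frac{(D-\|u\|)^2}{\Lambda-\|u\|}\ge\frac{D^2(1-2\|u\|/D)}{\Lambda(1-\|u\|/\Lambda)}\ge GD .
\]
If $x^{(i)}_k>0$, then $a_k>0$ and so $\rho_k=r_k$. Thus $x^{(i)}_k\le\rho_k$ always, which gives $W\sigma_k\le\rho_kD$. Admissibility also gives $W\sigma_k\le a_k\sum_i\lambda_ix^{(i)}_k\le e_k$. Hence $\sigma$ is a probability vector with
\begin{equation}\label{eq:sigma}
\sigma_k\le\rho_k/G,\qquad \sigma_kD\le e_k/G .
\end{equation}

Let $\alpha=1-\frac1{G-1}$, so that $0<\alpha<1-\frac1G$. For a sender $s$, let $\cS_s$ contain each $k\ne s$ independently with probability $\mu_k$. Let $\cR_i$ contain each $k\ne s$ independently with probability $\alpha x^{(i)}_k/(1-\sigma_k)$. By \eqref{eq:sigma}, $\alpha x_k^{(i)}\le\rho_k-\sigma_k$, so this probability is at most $\mu_k$. Coupling node by node shows that $\cS_s$ covers the law of $\cR_i$.

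Let $\nu_s$ be the sum over $i$ of $\lambda_i/\alpha$ times the law of $\cR_i$, plus the weight $u_k/(1-\sigma_k)$ on each singleton $\{k\}$, $k\ne s$. Then \eqref{eq:design} holds. By \eqref{eq:cost} and \eqref{eq:sigma},
\begin{align*}
c_k^{\rm tx}&\le\frac{\sigma_kD}{1-1/G}\le\frac{e_k}{G-1}=(1-\alpha)e_k,\\
c_k^{\rm rx}&=\alpha\sum_i\lambda_i\sum_{j\ne k}x^{(i)}_kx^{(i)}_j\,\frac{1-\sigma_k-\sigma_j}{(1-\sigma_k)(1-\sigma_j)}\le\alpha W\sigma_k\le\alpha e_k .
\end{align*}
The budgets are therefore met. The load \eqref{eq:load} is $\sum_i\lambda_i/\alpha+\|u\|$, which is at most
\[
\frac{\Lambda}{\alpha}=\frac{G-1}{G-2}\,\Lambda=\frac{D-\Lambda}{D-2\Lambda}\,\Lambda .
\]

\subsection*{E4. An uncoded scheme of load at most $3D$}

Since $\sum_kq_k\rho_k=1-D\le1\le c$, there is a probability vector $\sigma$ with $q_k\rho_k\le\sigma_k\le c_k\le\rho_k$. Define $\mu_k$ by \eqref{eq:mu}, and let $\beta_k=q_k\mu_k\le\sigma_k$. Node $s$ stores a batch of $\sigma_sN$ files, the batches being disjoint. Each $k\ne s$ stores $\mu_k\beta_sN$ files of batch $s$, and computes from them the $\beta_k\beta_sNQ$ IVAs that it wants. Node $s$ computes all other IVAs of its batch, and broadcasts those wanted by other nodes.

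The storage space of Node $k$ is $\sigma_k+\mu_k\sum_{s\ne k}\beta_s\le\rho_k$. Node $k$ takes over as many computations from Node $s$ as Node $s$ takes over from Node $k$. Its computation load is thus $\sigma_k\le c_k$. Using $(q_k-\beta_k)(1-\sigma_k)=d_k$, the communication load is
\[
\sum_{k}\sum_{s\ne k}(q_k\sigma_s-\beta_k\beta_s)=D+\sum_s(\sigma_s-\beta_s)\sum_{k\ne s}\beta_k\le D+\sum_s(\sigma_s-\beta_s)(1-\sigma_s).
\]
As $\sigma_s-\beta_s\le(\sigma_s-q_s\rho_s)+(q_s-\beta_s)$, the last sum is at most $\sum_s(\sigma_s-q_s\rho_s)+\sum_sd_s=2D$. Hence $L^*\le3D$.

If $G\le7/3$, then E4 gives $L^*\le7\Lambda$. If $G>7/3$, then E3 gives $L^*\le4\Lambda$. This proves the upper bounds of Theorem~\ref{thm:all}.

\section{Converse}\label{sec:converse}

Fix a procedure of load $L$. The slack $\epsilon$ of Definition~\ref{def:load} changes each estimate below by $O(\epsilon)$, with constants independent of $N$, so we omit it.

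Call an IVA $v$ \emph{missing} if the node $k(v)$ that wants it does not compute it. Let $\cJ(v)$ consist of $k(v)$ and the nodes that compute $v$. Decodability forces $|\cJ(v)|\ge2$. Let Node $k$ miss $d'_kNQ$ IVAs, of which Node $j$ computes $\omega_{jk}NQ$, and put $\delta_k=d'_k-d_k$. Node $j$ computes $(q_j\rho_j-\delta_j)NQ$ IVAs for itself. The budgets therefore imply
\begin{equation}\label{eq:budget}
\delta_k\ge0,\qquad \sum_k\omega_{jk}\le e_j+\delta_j,\qquad \omega_{jk}\le\min\{r_jq_k,\ d'_k\}.
\end{equation}

Part (a) of the next lemma is the acyclic bound of index coding \cite{BarYossef}. With equal weights, part (b) is the bound of \cite{Li,YanConverse}, and we follow their induction. The weights are the new ingredient. They act like a biased version of the random order in the proof of the Caro--Wei bound \cite{AlonSpencer}. Nonuniform mixtures of orders also appear in \cite{Ibrahim}.

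\begin{lemma}\label{lem:entropy}
(a) For distinct nodes $k_1,\ldots,k_m$, the number $NQL$ is at least the number of IVAs that, for some $i$, are wanted by $k_i$ and computed by none of $k_1,\ldots,k_i$.

(b) For any weights $\theta_1,\ldots,\theta_K>0$ with minimum $\theta_0$,
\[
NQL\ \ge\sum_{v\ \mathrm{missing}}\frac{\theta_{k(v)}}{\theta(\cJ(v))-\theta_0}.
\]
\end{lemma}

\begin{proof}
For $\cS\subseteq[K]$, let $Y_\cS$ consist of all IVAs wanted or computed by some node outside $\cS$. Put $\Phi(\cS)=H(X|Y_\cS)/T$, so that $\Phi([K])\le NQL$. For $k\in\cS$, let $m_k(\cS)$ count the missing IVAs with $k(v)=k$ and $\cJ(v)\subseteq\cS$. Since $(X,\cC_k)$ determines $\cV_k$ and the IVAs are independent,
\[
H(X|\cC_k,Y_\cS)=H(\cV_k|\cC_k,Y_\cS)+H(X|\cV_k,\cC_k,Y_\cS)=T\big(m_k(\cS)+\Phi(\cS\setminus\{k\})\big).
\]
Since $\cC_k$ determines $X_k$, the left side is at most $H(X|X_k,Y_\cS)$. Hence
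\begin{equation}\label{eq:step}
m_k(\cS)+\Phi(\cS\setminus\{k\})\le\Phi(\cS)-H(X_k|Y_\cS)/T .
\end{equation}
Dropping the last term and removing $k_1,\ldots,k_m$ from $[K]$ in turn proves (a).

For (b), we show by induction on $|\cS|$ that $\Phi(\cS)$ is at least the stated sum restricted to $\cJ(v)\subseteq\cS$. For $|\cS|\le1$ this sum is empty. Let $|\cS|\ge2$. The signals of the nodes outside $\cS$ are functions of $Y_\cS$, so $\sum_{k\in\cS}H(X_k|Y_\cS)\ge T\Phi(\cS)$. Multiplying \eqref{eq:step} by $\theta_k$ and summing over $k\in\cS$ gives
\[
(\theta(\cS)-\theta_0)\,\Phi(\cS)\ge\sum_{k\in\cS}\theta_k\big(m_k(\cS)+\Phi(\cS\setminus\{k\})\big).
\]
Apply the induction hypothesis on the right. A missing IVA with $\cJ=\cJ(v)\subseteq\cS$ contributes once through $m_{k(v)}(\cS)$, and once for each $k\in\cS\setminus\cJ$. Its total contribution is
\[
\theta_{k(v)}+\big(\theta(\cS)-\theta(\cJ)\big)\frac{\theta_{k(v)}}{\theta(\cJ)-\theta_0}
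=(\theta(\cS)-\theta_0)\,\frac{\theta_{k(v)}}{\theta(\cJ)-\theta_0}.
\]
Dividing by $\theta(\cS)-\theta_0>0$ completes the induction.
\end{proof}

\subsection{Converse of Theorem~\ref{thm:exact}}

Take $\theta_k=1/g_k^2$, so that $\theta_0=1/\gamma^2$. For $z>0$, the AM--GM inequality gives $\theta_k/z\ge2/g_k-z$. Use this in Lemma~\ref{lem:entropy}(b) with $z=\theta(\cJ(v))-\theta_0$. Together with \eqref{eq:budget}, it yields
\[
L\ \ge\ \sum_k(d_k+\delta_k)\Big(\frac2{g_k}-\theta_k+\theta_0\Big)-\sum_j\theta_j(e_j+\delta_j).
\]
The coefficient of $\delta_k$ is $2/g_k-2/g_k^2+\theta_0>0$, so these terms may be dropped. By \eqref{eq:b},
\[
\sum_j\theta_je_j=\sum_j\theta_j(g_j-1)d_j+\theta_0D .
\]
Therefore $L\ge\sum_kd_k(2/g_k-g_k\theta_k)=\sum_kd_k/g_k$. This is \eqref{eq:lower}, and it matches \eqref{eq:upper} for integer gains.

Suppose next that all gains lie in $[t,t+1]$. Here equal weights suffice, as in \cite{YanConverse}. An IVA computed by $m$ nodes then contributes $1/m$, and $1/m\ge\frac{2t+1-m}{t(t+1)}$ for every integer $m\ge1$. By \eqref{eq:budget} and \eqref{eq:wf},
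\[
L\ \ge\ \frac{(2t+1)D-E+2t\|\delta\|}{t(t+1)}\ \ge\ \sum_kd_k\frac{2t+1-g_k}{t(t+1)}=\sum_kd_k\psi(g_k).
\]
This completes the proof of Theorem~\ref{thm:exact}.

\subsection{Converse of Theorem~\ref{thm:all}}

In \eqref{eq:LP}, the $x^{(i)}$ may be restricted to the finitely many vertices of the $K$ admissible polytopes. Linear programming duality then gives a vector $y$ with
\begin{equation}\label{eq:dual}
y\cdot d\ge\Lambda,\qquad y_k\le1\ \text{ for all }k,\qquad y\cdot x\le1\ \text{ for all admissible }x .
\end{equation}
Setting coordinates of an admissible vector to zero keeps it admissible. So we may replace each $y_k$ by $y_k^+$ and assume $y\ge0$.

Let $\cB$ be whichever of $\{k:\rho_k\le1/2\}$ and $\{k:\rho_k>1/2\}$ has the larger sum of $y_kd_k$. Then
\[
V\triangleq\sum_{k\in\cB}y_kd'_k\ge\Lambda/2 .
\]
For all $j,k\in\cB$, we have
\begin{equation}\label{eq:omega}
\omega_{jk}\le2r_jd'_k .
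\end{equation}
For the first set, this follows from $\omega_{jk}\le r_jq_k$ and $q_k\le2d_k$. For the second, it follows from $\omega_{jk}\le d'_k$ and $r_j>1/2$.

Order $\cB$ by nonincreasing $y_k$, and write $j\prec k$ if $j,k\in\cB$ and $j$ comes before $k$. We claim that
\begin{equation}\label{eq:pairs}
\sum_{j\prec k}y_jy_k\,\omega_{jk}\le3V .
\end{equation}
We bound some pairs by the computation budget of Node $j$, and the others by its storage.

\emph{Pairs with $a_jy_k\le1$.} Fix $j$, and let $\bar y\le1$ be the largest $y_k$ among its pairs of this kind. By \eqref{eq:budget}, the sum of $y_k\omega_{jk}$ over these pairs is at most $\bar y(a_jd_j+\delta_j)\le d'_j$. All such pairs thus contribute at most $V$.

\emph{Pairs with $a_jy_k>1$.} Fix $k$, and let $\cI=\{j: j\prec k,\ a_jy_k>1\}$. Suppose that $\sum_{j\in\cI}y_jr_j>1$. Take the vector equal to $r_j$ on $\cI$ and zero elsewhere, and scale it by a factor in $(0,1]$ to get $x$ with
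\[
1<y\cdot x\le\min_{j\in\cI}a_jy_k .
\]
Since $y_j\ge y_k>0$ on $\cI$, we have $\|x\|\le(y\cdot x)/y_k\le a_j$ for all $j\in\cI$. So $x$ is admissible, contradicting \eqref{eq:dual}. Hence $\sum_{j\in\cI}y_jr_j\le1$, and \eqref{eq:omega} gives $\sum_{j\in\cI}y_j\omega_{jk}\le2d'_k$. All such pairs thus contribute at most $2V$, which proves \eqref{eq:pairs}.

Now select each $k\in\cB$ independently with probability $y_k/4$, and apply Lemma~\ref{lem:entropy}(a) to the selected nodes in the order $\prec$. Let $v$ be a missing IVA with $k=k(v)\in\cB$. Let $\xi(v)$ be the sum of $y_j$ over the nodes $j\prec k$ that compute $v$. The lemma counts $v$ when $k$ is selected and none of these nodes is. Since $1-z/4\ge(3/4)^z$ on $[0,1]$, this has probability at least $\frac{y_k}4(3/4)^{\xi(v)}$.

Give each such $v$ the weight $y_{k(v)}/(NQ)$. The total weight is $V$, and by \eqref{eq:pairs} the weighted mean of $\xi$ is at most $3$. Taking expectations and applying Jensen's inequality, we obtain
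\[
L\ \ge\ \frac V4\Big(\frac34\Big)^3\ \ge\ \frac{27}{512}\,\Lambda\ \ge\ \frac{\Lambda}{19}.
\]
This completes the proof of Theorem~\ref{thm:all}.

\section{Conclusion}

We extended the storage-computation-communication tradeoff from total budgets to individual budgets and shares. When no node can store all files, the optimal load is determined up to an absolute constant. Under (S1) or (S2), it is determined within a factor $9/8$, and exactly when the gains are integers or lie between the same two consecutive integers. We have not determined the exact load in the remaining cases, and the constants $19$ and $7$ are not claimed to be best possible.

\end{document}
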